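\documentclass[11pt,a4paper]{article}
\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Ch}{Ch}
\newcommand{\scp}[2]{\langle #1, #2\rangle}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\mathbb}
\newcommand{\cl}{\mathcal}
\newcommand{\Fsg}{F_{\rm sg}}
\newcommand{\asg}{\alpha_{\rm sg}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}

\title{The price of a hidden sketch: exact thresholds\\ for signal estimation from quadratic random projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quadratic random sketches, such as those computed by optical processing units, allow one to estimate the squared correlation of a signal with a pattern without knowing the sketching operator. The sign product embedding (SPE) of Delogne, Schellekens and Jacques does this with distortion $\delta$, for all $k$-sparse signals of $\bb R^n$, from $m=O(\delta^{-2}k\log\frac{n}{k\delta})$ pairs of measurements. We replace this sufficient condition by exact thresholds. For fixed $\delta$, for $1\ll k\ll n$, and in the worst case over the pattern, the SPE has a phase transition at $m=\asg(\delta)\,k\log(n/k)$. The function $\asg$ is explicit and behaves as $\pi^2/(2\delta^2)$ for small $\delta$. We then find the exact threshold for the best of \emph{all} estimators. It is given by a Chernoff information, and for small $\delta$ it is more than $2.6$ times lower. A closed-form estimator consisting of one scalar product already gains this factor. Finally, the order $\delta^{-2}k\log(en/k)$ cannot be improved even after $n/2$ adaptive calibration queries to the hidden operator.
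\end{abstract}

\section{Introduction}
\label{sec:intro}

Random sketches are most useful when a task can be solved on the sketch itself, with no reconstruction of the data. For linear sketches, detection and estimation can be carried out in this way~\cite{SPWCM}. Optical processing units (OPU) raise the same question for \emph{quadratic} sketches~\cite{saade}, also known as rank-one projections (ROP)~\cite{chen,ROP}. These devices evaluate a very large random operator at low cost, but the entries of that operator are hidden from the user.

Delogne, Schellekens and Jacques~\cite{DSJ} showed that estimation remains possible in this setting. Adapting the sign product embedding (SPE) of one-bit compressive sensing~\cite{JKD}, they correlate the debiased sketch of a signal $\bs x$ with the signs of the debiased sketch of a unit pattern $\bs u$. With high probability this gives $\scp{\bs u}{\bs x}^2$ up to an error $\delta\|\bs x\|^2$, for all $k$-sparse $\bs x\in\bb R^n$, as soon as
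\begin{equation}
\label{eq:old}
m\geq C\delta^{-2}k\log\tfrac{n}{k\delta}.
\end{equation}
The same bound supports the later experiments on an actual OPU~\cite{DSDJ1,DSDJ2}. The factor $1/\delta$ in the logarithm can be removed by a net of constant radius, as in the spectral bounds for sparse one-bit phase retrieval~\cite[Lemma E.3]{CY}, and we regard this refinement as known. Related uniform bounds have since been obtained for nonlinear observations~\cite{ABC} and for bounded ROP features~\cite{DJ}. These are sufficient conditions with unspecified constants. To our knowledge, it was not known how many measurements the SPE needs, nor whether another use of the same sketches could do better.

We answer both questions with the exact leading constant, for every fixed distortion and every growing, sublinear sparsity. We first locate the phase transition of the SPE (Sec.~\ref{sec:spe}). We then construct an estimator whose threshold is the lowest possible among all functions of the two sketches, and we give a closed-form estimator which, for small $\delta$, needs less than $39\%$ of the measurements that are \emph{necessary} for the SPE (Sec.~\ref{sec:opt}). Our last result shows that no improvement in the order of $m$ is possible, even if the operator is first probed on half of the input space.

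The exact lower bounds come from a converse to the union bound (Lemma~\ref{lem:hit}). A Gaussian matrix maps some $k$-sparse unit vector into any given set whose Gaussian measure is somewhat larger than $e^{-k\log(n/k)}$. No regularity of the set is needed, so it can be the set on which an arbitrary estimator errs. The proof combines Gaussian hypercontractivity~\cite{Nelson,OD} with a growth argument in the spirit of Lueker's work on random subset sums~\cite{Lueker}. A sharp threshold of a similar kind is known for the restricted isometry property at fixed sparsity~\cite{DJPY}. Our optimal estimator uses the classical reduction of estimation to pairwise testing~\cite{Chernoff,DL}, together with an entropy constraint on the empirical laws of projections, as in projection pursuit~\cite{BKN,MZ}.

\section{Sketching with a hidden operator}
\label{sec:model}

Let $M=2m$, and let $\bs A\in\bb R^{M\times n}$ have independent rows $\bs a_i\sim\cl N(\bs 0,\bs I_n)$. The ROP sketch of $\bs x\in\bb R^n$ and its debiased version (DROP)~\cite{chen,DSJ} are
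\[
\cl A(\bs x):=\big((\bs a_i^\top\bs x)^2\big)_{i=1}^{M},\qquad
\cl B(\bs x):=\big(\cl A_{2i-1}(\bs x)-\cl A_{2i}(\bs x)\big)_{i=1}^m .
\]
All the methods below are compared at the same number $M$ of quadratic measurements.

A \emph{pattern} is a deterministic unit vector $\bs u\in\bb R^n$. An \emph{estimator} is a real Borel function $F$ of the pair $(\cl A(\bs u),\cl A(\bs x))$, whose value we abbreviate as $F(\bs x)$. It may depend on $\bs u$ and on all the parameters, but it has no other access to $\bs A$. Writing $\Sigma_k$ for the set of vectors with at most $k$ non-zero entries, we define its \emph{distortion}\footnote{The event $\{\Delta(F)>\delta\}$ is a projection of a Borel set, so it is measurable for the completed law of $\bs A$.} by
\[
\Delta(F):=\sup_{\bs x\in\Sigma_k\setminus\{\bs 0\}}\frac{|F(\bs x)-\scp{\bs u}{\bs x}^2|}{\|\bs x\|^2}.
\]
The SPE of~\cite{DSJ} is the inequality $\Delta(\Fsg)\leq\delta$ for the estimator
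\[
\Fsg(\bs x):=\tfrac{\pi}{4m}\scp{\sign\cl B(\bs u)}{\cl B(\bs x)}.
\]

Our exact thresholds concern a fixed $\delta\in(0,1)$ and the regime
\begin{equation}
\label{eq:regime}
k\to\infty,\qquad \frac kn\to0,\qquad \frac{m}{k\log(n/k)}\to\alpha\in(0,\infty).
\end{equation}
In this regime we call a sequence of patterns \emph{localised} if $|\supp\bs u|=o(k)$. We write $\gamma_d$ for the standard Gaussian measure on $\bb R^d$ and $D(\cdot\|\cdot)$ for relative entropy. The constants $C,c>0$ are absolute unless stated otherwise.

\section{The exact threshold in the DROP domain}
\label{sec:spe}

For $v\in[0,1]$ and $|\lambda|v<1$, set
\[
\Lambda_v(\lambda):=-\tfrac12\log(1-\lambda^2v^2)+v(1-v)\,\lambda^2\,\frac{1+\frac2\pi\lambda v}{1-\lambda^2v^2},
\]
and define $\asg(\delta)$ by
\begin{equation}
\label{eq:asg}
\frac1{\asg(\delta)}:=\inf_{0<v\leq1}\ \sup_{0\leq\lambda<1/v}\Big(\frac{2\delta\lambda}{\pi}-\Lambda_v(\lambda)\Big).
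\end{equation}
This number is the threshold of the SPE. All proofs are given in App.~\ref{sec:proofs}.

\begin{proposition}[Threshold of the SPE]
\label{prop:spe}
Fix $\delta\in(0,1)$ and assume~\eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\alpha>\asg(\delta)$, there is $c=c(\alpha,\delta)>0$ such that, for all large $n$ and every pattern,
$\bb P[\Delta(\Fsg)\leq\delta]\geq1-e^{-cm}$.
\item[(ii)] If $\alpha<\asg(\delta)$, then $\bb P[\Delta(\Fsg)\leq\delta]\to0$ for every localised sequence of patterns.
\item[(iii)] If $\alpha<\pi^2/(2\delta^2)$, then $\bb P[\Delta(\Fsg)\leq\delta]\to0$ for every sequence of patterns.
\end{enumerate}
Moreover $\asg(\delta)<\infty$, and $\delta^2\asg(\delta)=\pi^2/2+O(\delta)$ as $\delta\to0$.
\end{proposition}

Parts (i) and (ii) give the best possible form of~\eqref{eq:old} that is valid for all patterns. Parts (i) and (iii) show that the pattern does not matter to first order in $\delta$: the SPE always needs about $4.93\,\delta^{-2}k\log(n/k)$ DROP measurements. The variable $v$ in~\eqref{eq:asg} is the fraction of the signal energy that is orthogonal to $\bs u$, and the infimum selects the angle at which the embedding fails first.

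\section{Optimal signal estimation in the ROP domain}
\label{sec:opt}

Taking differences and signs discards information. To see what the full sketches allow, we describe a signal by the pair $\theta=(\rho,v)\in[0,\infty)^2$, where $\rho=\scp{\bs u}{\bs x}^2$ and $|\theta|:=\rho+v=\|\bs x\|^2$. For a fixed signal, the pairs $(|\bs a_i^\top\bs u|,|\bs a_i^\top\bs x|)$ are independent. Their common law $P_\theta$ is the image of $\gamma_2$ under
\[
T_\theta(g,h):=\big(|g|,\ |\sqrt\rho\,g+\sqrt v\,h|\big).
\]
If $v>0$, the conditional density of the second coordinate given the first is
\[
p_\theta(y|g)=\sqrt{\frac{2}{\pi v}}\,\exp\Big(-\frac{y^2+\rho g^2}{2v}\Big)\cosh\frac{\sqrt\rho\,gy}{v},\qquad y\geq0 .
\]
For two such parameters $\theta=(\rho,v)$ and $\theta'=(\rho',v')$, the conditional Chernoff information is
\[
\Ch(\theta,\theta'):=\max_{0\leq\lambda\leq1}\ -\,\bb E_{g\sim\gamma_1}\log\int_0^\infty p_\theta(y|g)^\lambda\,p_{\theta'}(y|g)^{1-\lambda}\,{\rm d}y .
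\]
An estimator of distortion $\delta$ must distinguish any two parameters whose tolerance intervals are disjoint. This leads to
\begin{equation}
\label{eq:J}
J(\delta):=\inf\big\{\Ch(\theta,\theta'):\ v,v'>0,\ \ \rho'-\rho\geq\delta(|\theta|+|\theta'|)\big\},\qquad
\alpha_\star(\delta):=\frac1{2J(\delta)} .
\end{equation}
Finally, let $\cl I(\theta)$ be the Fisher information matrix of $P_\theta$ in the coordinates $(\rho,v)$, and put
\[
V(\theta):=\big(\cl I(\theta)^{-1}\big)_{11},\qquad V_\star:=\sup_{0<v\leq1}V(1-v,v).
\]
The following is our main result.

\begin{proposition}[Threshold of the best estimator]
\label{prop:opt}
Fix $\delta\in(0,1)$ and assume~\eqref{eq:regime}.
\begin{enumerate}
\item[(i)] If $\alpha>\alpha_\star(\delta)$, there are an estimator $F_\star$ and $c=c(\alpha,\delta)>0$ such that, for all large $n$ and every pattern, $\bb P[\Delta(F_\star)\leq\delta]\geq1-e^{-cm}$. This estimator uses only $\alpha$, $\delta$ and the joint empirical distribution of the entries of the two sketches.
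\item[(ii)] If $\alpha<\alpha_\star(\delta)$, then $\sup_F\bb P[\Delta(F)\leq\delta]\to0$ for every localised sequence of patterns, the supremum being over all estimators.
\item[(iii)] We have $0<\alpha_\star(\delta)\leq\asg(\delta)$. As $\delta\to0$, $\delta^2\alpha_\star(\delta)\to V_\star$, and $1\leq V_\star<1.883$.
\end{enumerate}
\end{proposition}

For small distortions, the SPE thus needs more than $2.6$ times the optimal number of measurements. Since the failure probabilities in Props.~\ref{prop:spe}(i) and~\ref{prop:opt}(i) are exponentially small, any fixed family of $e^{o(m)}$ patterns can be served simultaneously at the same thresholds.

The factor $2.6$ can be gained by merely changing the weights in the scalar product. Define
\[
F_\omega(\bs x):=\frac1M\scp{\omega(\cl A(\bs u))}{\cl A(\bs x)},\qquad
\omega(t):=\frac53\Big(1-\sqrt{\frac52}\;e^{-3t/4}\Big),
\]
where $\omega$ acts entrywise. Reweighting intensities is a familiar device in spectral methods for phase retrieval~\cite{MM}, where the operator is known and the criterion is different. The next bound holds in all dimensions.

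\begin{proposition}[Explicit estimators]
\label{prop:explicit}
Let $(F,K)$ be either $(\Fsg,\pi^2/2)$ or $(F_\omega,K_\omega)$, where $K_\omega:=8405/4464<1.883$. Let $1\leq k\leq n$, $0<\epsilon\leq1/4$ and $\eta\geq1$, and assume that $L:=k\log\frac{3en}{\epsilon k}+\eta\leq m$. For every pattern, with probability at least $1-Ce^{-\eta}$,
\[
\Delta(F)\leq(1+4\epsilon)\sqrt{\frac{KL}{m}}+C\Big(\frac Lm+\sqrt{\frac\eta m}\Big).
\]
\end{proposition}

The choice $\epsilon=1/4$, $\eta=c\delta^2m$ recovers the result of~\cite{DSJ} under the condition $m\geq C\delta^{-2}k\log(en/k)$. In the regime~\eqref{eq:regime}, take $\eta=k$ and $\epsilon$ small. For all sufficiently small $\delta$, the estimator $F_\omega$ then succeeds at $\alpha=1.89\,\delta^{-2}$ for every pattern, whereas the SPE fails at $\alpha=4.93\,\delta^{-2}$ for every pattern.

One may hope for a larger gain by sending more vectors through the device. A \emph{$q$-calibrated estimator} first observes $\bs A\bs u_1,\dots,\bs A\bs u_q$, where $\bs u_1=\bs u$ and each further probe is a Borel function of the previous answers. It then observes $\bs A\bs x$ and returns a Borel function of all these data. We grant it linear measurements, which only strengthens the following lower bound.

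\begin{proposition}[Calibration does not change the order]
\label{prop:calib}
Let $2\leq k\leq n$, $1\leq q\leq n/2$ and $\delta\in(0,1)$, and let the pattern satisfy $|\supp\bs u|\leq k/2$. If a $q$-calibrated estimator has $\bb P[\Delta(F)\leq\delta]\geq3/4$, then
\[
m\geq c\,(1-\delta)^2\,\delta^{-2}\,k\log(en/k).
\]
\end{proposition}

In contrast, when $\bs A$ is known, $2k$ generic quadratic measurements determine every $k$-sparse signal up to sign~\cite{WX}, so that zero distortion is possible. Both factors $\delta^{-2}$ and $\log(en/k)$ are therefore due to the operator being hidden.

\section{Conclusion and perspectives}

We have determined the exact number of measurements needed by the SPE, and by the best estimator based on the same two sketches, in the worst case over the pattern. The two thresholds differ by a factor larger than $2.6$ at small distortion, and their common order cannot be improved by partial calibration. We have not determined the exact constant for calibrated estimators, the optimal threshold for a given non-localised pattern, or the thresholds for $k$ proportional to $n$. It would also be useful to treat the complex, noisy and quantised measurements of an actual OPU.

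\appendix

\section{Proofs}
\label{sec:proofs}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For $0<\epsilon<1/2$, the unit sphere of a space of dimension at most $k$ has an $\epsilon$-net of size at most $(3/\epsilon)^k$. The largest absolute value of a quadratic form on this sphere is at most $(1-2\epsilon)^{-1}$ times its largest absolute value on the net~\cite[Lemmas 5.2, 5.4]{versh}. The nets of $\binom nk$ such spaces contain at most $\exp(k\log\frac{3en}{\epsilon k})$ points in total. For fixed $\epsilon$ and under~\eqref{eq:regime}, this is $\exp((1+o(1))m/\alpha)$.
\item[(F2)] The norm of $\bs A$ on a fixed subspace of dimension at most $k$ exceeds $\sqrt M+\sqrt k+t$ with probability at most $2e^{-t^2/2}$~\cite[Cor.~5.35]{versh}. Hence, under~\eqref{eq:regime} and with probability at least $1-e^{-m}$, this norm is at most $C_\alpha\sqrt M$ on each of $\binom nk$ given subspaces of this kind.
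\item[(F3)] Let $\bs X,\bs Y\sim\gamma_d$ be jointly Gaussian with $\bb E\bs X\bs Y^\top=r\bs I_d$, and let $s,s'>0$ satisfy $ss'\geq r^2$. For all Borel sets $S,U$,
\[
\bb P[\bs X\in S,\ \bs Y\in U]\leq\gamma_d(S)^{1/(1+s)}\,\gamma_d(U)^{1/(1+s')}.
\]
This is the two-function form of hypercontractivity~\cite{Nelson}, \cite[Sec.~11.1]{OD}.
\end{enumerate}

\subsection{A converse to the union bound}

\begin{lemma}
\label{lem:hit}
Let $d,k,n\geq1$ and $\ell\geq4$, and let $S\subset\bb R^d$ be a Borel set with $\gamma_d(S)\geq e^{-k\ell}$. If $\bs G\in\bb R^{d\times n}$ has independent standard Gaussian entries, then
\[
\bb P\big[\,\bs G\bs z\notin S\ \text{for all unit vectors}\ \bs z\in\Sigma_k\,\big]\leq\frac{8kN}{n},
\qquad N:=\exp\big((2+\sqrt{\ell+1})^2\big).
\]
\end{lemma}

\begin{proof}
Write $\gamma=\gamma_d$. We shall spend one column to enlarge the measure of the target by a factor $e^\ell$, and then iterate.

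\smallskip\noindent\emph{A two-set estimate.} Let $\bs X,\bs Y$ be as in (F3), with $0<r<1$, and put $r'=\sqrt{1-r^2}$. Let $a>r/r'$ and $b=ar+r'$. Then
\begin{equation}
\label{eq:twoset}
\gamma(S)\leq e^{-a^2},\quad\gamma(U)\leq e^{-b^2}\quad\Longrightarrow\quad\bb P[\bs X\in S,\ \bs Y\in U]\leq e^{-a^2-1}.
\end{equation}
Indeed, take $s=r/(ar'-r)$ and $s'=r(ar'-r)$ in (F3). Then $1+s=ar'/(ar'-r)$ and $1+s'=br'$, so $a^2/(1+s)+b^2/(1+s')=a^2+1$.

\smallskip\noindent\emph{One stage.} Let $j\geq2$, let $S_j$ have measure $p=e^{-j\ell}$, and put $a=\sqrt{j\ell}$. Since $a>\sqrt{\ell+1}$, there is $\phi=\phi_j\in(0,\pi/2)$ with
\[
a\sin\phi-\cos\phi=\sqrt{\ell+1}.
\]
The squares of $a\sin\phi-\cos\phi$ and $a\cos\phi+\sin\phi$ add up to $a^2+1$. Therefore
\[
a\cos\phi+\sin\phi=\sqrt{(j-1)\ell}\geq2,\qquad a\sin\phi+\cos\phi\leq2+\sqrt{\ell+1}.
\]
In particular, $a\sin\phi>\cos\phi$ and $a\cos\phi>\sin\phi$. Let $\bs Y,\bs Z\sim\gamma$ be independent, and put $\bs X=\bs Y\cos\phi+\bs Z\sin\phi$. Applying~\eqref{eq:twoset} with $r=\cos\phi$ and with $r=\sin\phi$ gives
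\begin{align}
\bb P[\bs X\in S_j,\ \bs Y\in U]&\leq p/e&&\text{if }\gamma(U)\leq pe^\ell,\label{eq:U}\\
\bb P[\bs X\in S_j,\ \bs Z\in B]&\leq p/e&&\text{if }\gamma(B)\leq1/N.\label{eq:B}
\end{align}

For $\bs c\in\bb R^d$, let $E(\bs c):=\{\bs y:\bs y\cos\phi+\bs c\sin\phi\in S_j\}$. As $\bb E\,\gamma(E(\bs Z))=p$, the set $B:=\{\bs c:\gamma(E(\bs c))>Np\}$ has measure at most $1/N$. Draw independent columns $\bs c_1,\bs c_2,\ldots\sim\gamma$, and set $U_0=\emptyset$,
\[
U_i:=E(\bs c_1)\cup\dots\cup E(\bs c_i),\qquad
\tau:=\inf\{i:\gamma(U_i)\geq pe^\ell\},\qquad
W_i:=\gamma\big(E(\bs c_i)\setminus U_{i-1}\big)\,\bs 1_{\{\bs c_i\notin B\}} .
\]
On the event $\{\tau\geq i\}$, \eqref{eq:U} and~\eqref{eq:B} imply
\[
\bb E[W_i\,|\,\bs c_1,\dots,\bs c_{i-1}]=\bb P_{\bs Y,\bs Z}[\bs X\in S_j,\ \bs Y\notin U_{i-1},\ \bs Z\notin B]\geq p-2p/e\geq p/4 .
\]
On the other hand, $\sum_{i<\tau}W_i\leq pe^\ell\leq Np$ and $W_i\leq Np$ for all $i$, so $\sum_{i\leq\tau}W_i\leq2Np$. Taking expectations yields $\bb E\tau\leq8N$. The set $U_\tau$ has measure at least $e^{-(j-1)\ell}$. Intersecting it with a half-space $\{y_1\leq t\}$ if necessary, we obtain $S_{j-1}\subset U_\tau$ of measure exactly $e^{-(j-1)\ell}$.

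\smallskip\noindent\emph{Iteration.} Extend the columns of $\bs G$ to an infinite independent sequence. Start from a set $S_k\subset S$ of measure $e^{-k\ell}$ and run the stages $j=k,\dots,2$, each on the next unused columns. Then draw further columns until one of them, $\bs y_1$, lies in $S_1$. This last stage uses $e^\ell\leq N$ columns on average.

Since $S_{j-1}\subset U_\tau$, we can choose successively, for $j=2,\dots,k$, a column $\bs c$ of stage $j$ such that $\bs y_j:=\bs y_{j-1}\cos\phi_j+\bs c\sin\phi_j\in S_j$. The point $\bs y_k\in S$ is a combination of $k$ distinct columns, and its coefficient vector has unit norm. The expected number of columns drawn is at most $8kN$. By Markov's inequality, this number exceeds $n$ with probability at most $8kN/n$.
\end{proof}

We use the lemma in the following form, obtained with $\ell=(1-\epsilon/2)\log(n/k)$.
\begin{enumerate}
\item[(H)] Assume~\eqref{eq:regime} and fix $\epsilon\in(0,1)$. Let $\bs G$ be a standard Gaussian matrix with $M$ rows and at least $n/2$ columns, and let $k'=(1-o(1))k$. If $\gamma_M(S)\geq e^{-(1-\epsilon)k\log(n/k)}$, then some unit $k'$-sparse vector $\bs z$ satisfies $\bs G\bs z\in S$ with probability $1-o(1)$, uniformly in $S$.
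\end{enumerate}

\subsection{Proof of Prop.~\ref{prop:spe}}

For $0\leq\lambda\leq1/2$ and all $v$, we have $\Lambda_v(\lambda)\leq(v-v^2/2)\lambda^2+C\lambda^3\leq\lambda^2/2+C\lambda^3$. Also $\Lambda_1(\lambda)\geq\lambda^2/2$ for $|\lambda|<1$. Hence the right-hand side of~\eqref{eq:asg} is positive, is at most $2\delta^2/\pi^2$, and equals $2\delta^2/\pi^2+O(\delta^3)$. This proves the last assertion.

\smallskip\noindent\emph{The conditional Laplace transform.} Put $\bs g=\bs A\bs u$. Up to sign, a unit signal is $\bs x=\sqrt{1-v}\,\bs u+\sqrt v\,\bs z$, with $\bs z$ a unit vector orthogonal to $\bs u$. The quantity $\frac2\pi(\Fsg(\bs x)-\scp{\bs u}{\bs x}^2)$ is a function $\Phi_v(\bs g,\bs h)$ of $\bs g$ and $\bs h=\bs A\bs z$. For fixed $\bs z$, the vector $\bs h\sim\gamma_M$ is independent of $\bs g$. The identity $y_1^2-y_2^2=2\,\frac{y_1+y_2}{\sqrt2}\,\frac{y_1-y_2}{\sqrt2}$ gives
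\[
\Phi_v(\bs g,\bs h)=\frac1m\sum_{i=1}^m\big(\sqrt{1-v}\,\xi_i^++\sqrt v\,\zeta_i^+\big)\big(\sqrt{1-v}\,\xi_i^-+\sqrt v\,\zeta_i^-\big)-\frac2\pi(1-v).
\]
Here $\xi_i^\pm=|g_{2i-1}\pm g_{2i}|/\sqrt2$, and the variables $\zeta_i^\pm=\sign(g_{2i-1}\pm g_{2i})(h_{2i-1}\pm h_{2i})/\sqrt2$ are independent standard Gaussians given $\bs g$. For independent $X\sim\cl N(a,v)$ and $Y\sim\cl N(b,v)$, two Gaussian integrations show that
\[
\bb Ee^{\lambda XY}=(1-\lambda^2v^2)^{-1/2}\exp\frac{\lambda ab+\lambda^2v(a^2+b^2)/2}{1-\lambda^2v^2}
\]
if $|\lambda|v<1$, and that this expectation is infinite otherwise. With $\mu=\frac1m\sum_i\xi_i^+\xi_i^-$ and $\sigma=\|\bs g\|^2/M$, we obtain
\begin{equation}
\label{eq:laplace}
\frac1m\log\bb E\big[e^{\lambda m\Phi_v}\,\big|\,\bs g\big]
=-\frac12\log(1-\lambda^2v^2)+(1-v)\Big(\frac{\lambda\mu+\lambda^2v\sigma}{1-\lambda^2v^2}-\frac{2\lambda}\pi\Big).
\end{equation}
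This equals $\Lambda_v(\lambda)$ when $(\mu,\sigma)$ equals its mean $(2/\pi,1)$. By Bernstein's inequality, $(\mu,\sigma)$ leaves any fixed neighbourhood of this mean with probability exponentially small in $m$.

\smallskip\noindent\emph{Part (i).} Choose $R$ with $1/\alpha<R<1/\asg(\delta)$. For each $v\in[0,1]$ there is $\lambda\geq0$ with $\lambda v<1$ and $2\delta\lambda/\pi-\Lambda_v(\lambda)>R$. For $v=0$ this holds because $\Lambda_0=0$. Moreover $\Lambda_v(-\lambda)\leq\Lambda_v(\lambda)$. By continuity of~\eqref{eq:laplace}, the resulting strict inequalities at $\pm\lambda$ persist under small changes of $(v,\delta,\mu,\sigma)$. Compactness of $[0,1]$ and Chernoff's bound thus provide $\delta'<\delta$ and a neighbourhood of $(2/\pi,1)$ such that, whenever $(\mu,\sigma)$ lies in it,
\[
\bb P\big[\,|\Fsg(\bs x)-\scp{\bs u}{\bs x}^2|>\delta'\ \big|\ \bs g\,\big]\leq2e^{-mR}\qquad\text{for every unit }\bs x .
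\]
Fix $\epsilon$ with $\delta'/(1-2\epsilon)\leq\delta$, and take a union bound over $\epsilon$-nets of the unit spheres of the $k$-dimensional coordinate subspaces. As $R>1/\alpha$, the total failure probability is exponentially small. The error is a quadratic form in $\bs x$, so (F1) concludes.

\smallskip\noindent\emph{Part (ii).} Fix $v>0$. The function $\Lambda_v$ is non-negative and smooth on $(-1/v,1/v)$, and it tends to $+\infty$ at both ends. Its Legendre transform $\Lambda_v^*$ is therefore finite and continuous, and $\Lambda_v^*(2\delta/\pi)$ is the supremum in~\eqref{eq:asg}. Consider any deterministic sequence of vectors $\bs g$ with $(\mu,\sigma)\to(2/\pi,1)$. By~\eqref{eq:laplace}, the G\"artner--Ellis theorem~\cite[Thm.~2.3.6]{DZ} applies and gives
\[
\liminf\frac1m\log\bb P[\Phi_v>y\,|\,\bs g]\geq-\Lambda_v^*(y)\qquad\text{for all }y .
\]
If $\alpha<\asg(\delta)$, we can choose $v>0$, $\delta'>\delta$ and $R$ with $\Lambda_v^*(2\delta'/\pi)<R<1/\alpha$. With probability $1-o(1)$ over $\bs g$, the set
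\[
S:=\{\bs h\in\bb R^M:\Phi_v(\bs g,\bs h)>2\delta'/\pi\}
\]
then has Gaussian measure at least $e^{-mR}$. The columns of $\bs A$ outside $\supp\bs u$ are independent of $\bs g$. Apply (H) to them, with $k'=k-|\supp\bs u|$. With probability $1-o(1)$ there is a unit $k'$-sparse $\bs z$, supported outside $\supp\bs u$, such that $\bs A\bs z\in S$. The error at the unit signal $\sqrt{1-v}\,\bs u+\sqrt v\,\bs z\in\Sigma_k$ exceeds $\delta'$.

\smallskip\noindent\emph{Part (iii).} Since $\Lambda_1^*(2\delta/\pi)\leq2\delta^2/\pi^2<1/\alpha$, we may take $v=1$ in the definition of $S$. Represent the operator as $\bs A=\bs G+(\bs g-\bs G\bs u)\bs u^\top$, with $\bs G$ a standard Gaussian matrix independent of $\bs g$. At least $n/2$ indices satisfy $u_j^2\leq2/n$. Applying (H) to these columns of $\bs G$ gives, with probability $1-o(1)$, a unit $\bs z\in\Sigma_k$ with $\bs G\bs z\in S$ and $\scp{\bs u}{\bs z}^2\leq2k/n$.

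With probability $1-o(1)$ we also have $\|\bs g-\bs G\bs u\|=O(\sqrt m)$ and, by (F2), $\|\bs G\bs z\|=O(\sqrt m)$. In particular $\|\bs A\bs z-\bs G\bs z\|=o(\sqrt m)$. Given $\bs g$, the value $\Fsg(\bs z)$ is a quadratic form in $\bs A\bs z$ of operator norm $\pi/(4m)$. Hence $\Fsg(\bs z)=\frac\pi2\Phi_1(\bs g,\bs G\bs z)+o(1)\geq\delta'-o(1)$, whereas $\scp{\bs u}{\bs z}^2=o(1)$. \qed

\subsection{Proof of Prop.~\ref{prop:explicit}}

We prove this proposition next because its variance computation is needed for Prop.~\ref{prop:opt}. For $g\sim\gamma_1$, we have $\bb Ee^{-tg^2/2}=(1+t)^{-1/2}$ and $\bb Eg^2e^{-tg^2/2}=(1+t)^{-3/2}$. It follows that
\begin{equation}
\label{eq:omega}
\bb E\,\omega(g^2)=0,\qquad\bb E\,g^2\omega(g^2)=1,\qquad\bb E\,\omega(g^2)^2=\tfrac{25}{36},\qquad\bb E\,g^2\omega(g^2)^2=\tfrac{205}{144}.
\end{equation}
Both estimators have the form $F(\bs x)=\sum_{i=1}^Mw_i(\bs a_i^\top\bs x)^2$, with weights that depend only on $\bs g=\bs A\bs u$ and satisfy $|w_i|\leq C/m$. For $\Fsg$ they are $w_{2i-1}=-w_{2i}=\frac\pi{4m}\sign\cl B_i(\bs u)$. By Bernstein's inequality, with probability at least $1-Ce^{-\eta}$ the four sums
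\[
\sum_iw_i,\qquad\sum_iw_ig_i^2,\qquad M\sum_iw_i^2,\qquad M\sum_iw_i^2g_i^2
\]
are within $C\sqrt{\eta/m}$ of their means $0$, $1$, $b_0$, $b_1$. Here $b_0=b_1=\pi^2/4$ for $\Fsg$, and $(b_0,b_1)=(\frac{25}{36},\frac{205}{144})$ for $F_\omega$. In both cases
\begin{equation}
\label{eq:K}
\max_{0\leq v\leq1}\big(2b_0v^2+4b_1v(1-v)\big)=K,
\end{equation}
the maximum being attained at $v=1$ and at $v=41/62$ respectively.

Condition on such a vector $\bs g$. For a fixed unit signal, with $v$ and $\bs h$ as in the previous proof, the error $F(\bs x)-(1-v)$ is within $C\sqrt{\eta/m}$ of
\[
Y:=v\sum_iw_i(h_i^2-1)+2\sqrt{v(1-v)}\sum_iw_ig_ih_i .
\]
By~\eqref{eq:K}, the variance $s^2$ of $Y$ is at most $(K+C\sqrt{\eta/m})/M$. For $h\sim\gamma_1$ and $|a|<1/2$,
\[
\log\bb Ee^{a(h^2-1)+bh}=-\tfrac12\log(1-2a)-a+\frac{b^2}{2(1-2a)}\leq\frac{2a^2+b^2}{2(1-2|a|)} .
\]
Thus $\log\bb Ee^{\lambda Y}\leq\frac{\lambda^2s^2}{2(1-C|\lambda|/m)}$ for $|\lambda|<m/C$. By Chernoff's bound~\cite[Sec.~2.4]{BLM}, we have $|Y|\leq\sqrt{2s^2L}+CL/m$ with probability at least $1-2e^{-L}$. The nets of (F1) contain at most $e^{L-\eta}$ points, and $(1-2\epsilon)^{-1}\leq1+4\epsilon$. A union bound concludes, since $M=2m$. \qed

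\subsection{Proof of Prop.~\ref{prop:opt}}

Let $\cl Q$ be the set of laws on $[0,\infty)^2$ whose first marginal is that of $|g|$, for $g\sim\gamma_1$. We begin with the conditional version of a classical description of the Chernoff information.

\begin{lemma}
\label{lem:chernoff}
If $v,v'>0$, then $\Ch(\theta,\theta')=\min_{Q\in\cl Q}\max\{D(Q\|P_\theta),D(Q\|P_{\theta'})\}<\infty$.
\end{lemma}

\begin{proof}
Put $Z_\lambda(g)=\int p_\theta^\lambda p_{\theta'}^{1-\lambda}\,{\rm d}y$ and $\psi(\lambda)=\bb E\log Z_\lambda(g)$. The two relative entropies between $p_\theta(\cdot|g)$ and $p_{\theta'}(\cdot|g)$ are $O(1+g^2)$. The inequalities of H\"older and Jensen then give
\[
0\geq\log Z_\lambda(g)\geq-\min(\lambda,1-\lambda)\,O(1+g^2).
\]
So $\psi$ is finite, convex and continuous on $[0,1]$, and it vanishes at both ends. It has a minimiser $\lambda\in(0,1)$, and $\Ch(\theta,\theta')=-\psi(\lambda)$. Let $Q_\lambda\in\cl Q$ have conditional density $p_\theta^\lambda p_{\theta'}^{1-\lambda}/Z_\lambda$. For every $Q\in\cl Q$,
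\[
\lambda D(Q\|P_\theta)+(1-\lambda)D(Q\|P_{\theta'})=D(Q\|Q_\lambda)-\psi(\lambda)\geq\Ch(\theta,\theta').
\]
By convexity we may differentiate $\psi$ under the expectation, which gives $0=\psi'(\lambda)=D(Q_\lambda\|P_{\theta'})-D(Q_\lambda\|P_\theta)$. Both divergences therefore equal $\Ch(\theta,\theta')$ when $Q=Q_\lambda$.
\end{proof}

\paragraph{Part (i).} Choose $R$ with $1/(2\alpha)<R<J(\delta)$. For a law $Q$ on $\bb R^2$, let $Q_1$ be its first marginal, and put
\[
\cl K:=\{Q:\ Q_1=\gamma_1,\ D(Q\|\gamma_2)\leq R\}.
\]
The sublevel sets of $D(\cdot\|\gamma_2)$ are weakly compact, and hence so is $\cl K$. We metrise weak convergence by the distance $d(Q,Q')=\sup\int f\,{\rm d}(Q-Q')$, where $f$ ranges over the $1$-Lipschitz functions bounded by $1$. We write $T_\theta Q$ for the image of $Q$ under $T_\theta$.

\smallskip\noindent\emph{The estimator.} Let $\nu$ be a law on $[0,\infty)^2$. For $\theta\in[0,\infty)^2\setminus\{0\}$, let $\nu^\theta$ be obtained from $\nu$ by dividing the second coordinate by $\sqrt{|\theta|}$. Given $\epsilon>0$, call $\theta$ \emph{admissible} for $\nu$ if
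\[
d\big(\nu^\theta,\,T_{\theta/|\theta|}Q\big)<3\epsilon\quad\text{for some }Q\in\cl K .
\]
We claim that there is $\epsilon=\epsilon(R,\delta)>0$ such that any two parameters that are admissible for the same $\nu$ satisfy
\begin{equation}
\label{eq:compatible}
\rho'-\delta|\theta'|<\rho+\delta|\theta| .
\end{equation}

Otherwise there are counterexamples $(\nu_j,\theta_j,\theta_j')$ with $\epsilon_j\to0$. Rescaling the second coordinate, we may assume $\max(|\theta_j|,|\theta_j'|)=1$. Multiplying the second coordinate by a factor in $[0,1]$ does not increase $d$. Hence there are $Q^{(j)},Q'^{(j)}\in\cl K$ with $d(T_{\theta_j}Q^{(j)},T_{\theta_j'}Q'^{(j)})<6\epsilon_j$. Along a subsequence, we obtain limits $\theta,\theta'$ and $Q,Q'\in\cl K$ with
\[
T_\theta Q=T_{\theta'}Q'=:\nu\in\cl Q,\qquad\rho'-\rho\geq\delta(|\theta|+|\theta'|)\geq\delta .
\]
By the data processing inequality, $D(\nu\|P_\theta)\leq R$ and $D(\nu\|P_{\theta'})\leq R$. If $v=0$, then $P_\theta$ is carried by the half-line $\{y=\sqrt\rho\,g\}$, which is $P_{\theta'}$-null because $\rho'\neq\rho$. This is impossible, as $\nu$ is absolutely continuous with respect to both laws. So $v>0$, and likewise $v'>0$. Lemma~\ref{lem:chernoff} now gives $J(\delta)\leq\Ch(\theta,\theta')\leq R$. This contradiction proves the claim.

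Fix such an $\epsilon$. Let $\nu$ be the empirical law of the $M$ observed pairs $(|\bs a_i^\top\bs u|,|\bs a_i^\top\bs x|)$, and define
\[
F_\star(\bs x):=\sup\{\rho'-\delta|\theta'|:\ \theta'\text{ is admissible for }\nu\},
\]
with $F_\star(\bs x)=0$ if no parameter is admissible. This function is finite by~\eqref{eq:compatible}, and it is Borel because admissibility is an open condition on $\nu$. If the true parameter $\theta$ of $\bs x$ is admissible, then~\eqref{eq:compatible} gives $|F_\star(\bs x)-\rho|\leq\delta|\theta|$, which is the required accuracy.

\smallskip\noindent\emph{The true parameter is admissible.} Project the $k$-dimensional coordinate subspaces onto $\bs u^\perp$, and let $\cl Z$ be the union of the unit spheres of these projections. For $\bs z\in\cl Z$, let $\mu_{\bs z}$ be the empirical law of the pairs $(\bs a_i^\top\bs u,\bs a_i^\top\bs z)$. A non-zero $\bs x\in\Sigma_k$ with parameter $\theta$ can be written $\pm(\sqrt\rho\,\bs u+\sqrt v\,\bs z)$ with $\bs z\in\cl Z$, and then $\nu^\theta=T_{\theta/|\theta|}\mu_{\bs z}$. As $T_{\theta/|\theta|}$ is $2$-Lipschitz, it suffices to show that $d(\mu_{\bs z},\cl K)\leq\epsilon$ for all $\bs z\in\cl Z$.

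For $\zeta>0$, consider the closed set
\[
\cl F_\zeta:=\{Q:\ d(Q,\cl K)\geq\epsilon/2,\ d(Q_1,\gamma_1)\leq\zeta\}.
\]
The compact sets $\cl F_\zeta\cap\{D(\cdot\|\gamma_2)\leq R\}$ decrease to the empty set as $\zeta\downarrow0$. One of them is therefore empty, and we fix the corresponding $\zeta$. For fixed $\bs z$, the measure $\mu_{\bs z}$ is the empirical law of $M$ independent samples from $\gamma_2$. Sanov's upper bound for closed sets~\cite[Thm.~6.2.10]{DZ} gives
\[
\limsup\frac1M\log\bb P[\mu_{\bs z}\in\cl F_\zeta]\leq-\inf_{Q\in\cl F_\zeta}D(Q\|\gamma_2)\leq-R .
\]
Take the nets of (F1) for $\cl Z$, with a fixed radius at most $\epsilon/(2C_\alpha)$. Since $2R>1/\alpha$, no net point has $\mu_{\bs z}\in\cl F_\zeta$, except with exponentially small probability. The first marginal of $\mu_{\bs z}$ does not depend on $\bs z$. By Sanov's theorem again, it is within $\zeta$ of $\gamma_1$, except with exponentially small probability. On these events, $d(\mu_{\bs z},\cl K)<\epsilon/2$ at every net point.

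Finally, on the event of (F2), two vectors $\bs z,\bs z'$ of the same sphere satisfy
\[
d(\mu_{\bs z},\mu_{\bs z'})\leq M^{-1/2}\|\bs A(\bs z-\bs z')\|\leq C_\alpha\|\bs z-\bs z'\| .
\]
Hence $d(\mu_{\bs z},\cl K)\leq\epsilon$ on all of $\cl Z$. None of these probability bounds depends on $\bs u$.

\paragraph{Part (ii).} Choose $R$ with $J(\delta)<R<1/(2\alpha)$. By Lemma~\ref{lem:chernoff}, there are $\theta,\theta'$ as in~\eqref{eq:J} and $Q\in\cl Q$ such that $D(Q\|P_\theta)<R$ and $D(Q\|P_{\theta'})<R$. The law $Q$ has finite second moments, since it has finite entropy relative to a law with Gaussian tails. Locally in $v>0$, we have $|\partial_v\log p_\theta|=O(1+g^2+y^2)$, so $D(Q\|P_\theta)$ is continuous in $v$. Decreasing $v$ slightly, we may thus assume that some number $t$ satisfies
\[
\rho+\delta|\theta|<t<\rho'-\delta|\theta'| .
\]

By the law of large numbers, the event
\[
\Omega:=\Big\{\frac{{\rm d}Q^{\otimes M}}{{\rm d}P_\theta^{\otimes M}}\leq e^{MR}\ \text{ and }\ \frac{{\rm d}Q^{\otimes M}}{{\rm d}P_{\theta'}^{\otimes M}}\leq e^{MR}\Big\}
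\]
has $Q^{\otimes M}$-probability $1-o(1)$. Under all three product laws, the vector of first coordinates is distributed as $|\bs g|$, the vector of absolute values of $\bs g=\bs A\bs u$. The two ratios are therefore also conditional likelihood ratios given $|\bs g|$. Moreover, $Q^{\otimes M}(\Omega\mid|\bs g|)\geq1/2$ with probability $1-o(1)$ over $\bs g$.

Fix such a $\bs g$ and any estimator $F$. One of the events $\Omega\cap\{F>t\}$ and $\Omega\cap\{F\leq t\}$ has conditional $Q^{\otimes M}$-probability at least $1/4$. Consequently,
\[
P_\theta^{\otimes M}\big(F>t\bigm||\bs g|\big)\geq\tfrac14e^{-MR}
\qquad\text{or}\qquad
P_{\theta'}^{\otimes M}\big(F\leq t\bigm||\bs g|\big)\geq\tfrac14e^{-MR}.
\]
In the first case, let $S$ be the set of $\bs h\in\bb R^M$ for which $F$ exceeds $t$ on the sketches $(g_i^2)_i$ and $((\sqrt\rho\,g_i+\sqrt v\,h_i)^2)_i$. Then $\gamma_M(S)\geq\frac14e^{-MR}$, and $2\alpha R<1$. Apply (H) to the columns outside $\supp\bs u$, with $k'=k-|\supp\bs u|$. With probability $1-o(1)$, uniformly in $F$, we obtain a unit $k'$-sparse $\bs z$ supported on these columns with $\bs A\bs z\in S$. The signal $\bs x=\sqrt\rho\,\bs u+\sqrt v\,\bs z\in\Sigma_k$ has parameter $\theta$, and $F(\bs x)>t>\rho+\delta\|\bs x\|^2$. In the second case, the same argument gives a signal $\bs x\in\Sigma_k$ with parameter $\theta'$ and $F(\bs x)\leq t<\rho'-\delta\|\bs x\|^2$. In both cases $\Delta(F)>\delta$.

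\paragraph{Part (iii).} The constraint in~\eqref{eq:J} holds for $\theta=(0,1)$ and $\theta'=(\rho',1)$ with $\rho'$ large. Hence $J(\delta)<\infty$ and $\alpha_\star(\delta)>0$. The proof of (ii) is also valid if $J(\delta)=0$. Comparing it with Prop.~\ref{prop:spe}(i) gives $\alpha_\star(\delta)\leq\asg(\delta)<\infty$.

\smallskip\noindent\emph{The Fisher information.} The function $r\mapsto\log\cosh\sqrt r$ is smooth on $[0,\infty)$, and its derivatives of every positive order are bounded. Locally uniformly on $\Theta:=\{\rho\geq0,\ v>0\}$, the $\theta$-derivatives of $\log p_\theta$ are thus bounded by polynomials in $(g,y)$, and the densities of $P_\theta$ have a Gaussian envelope. By Taylor's formula and dominated convergence, $\cl I$ is continuous on $\Theta$, and the usual expansions hold. Namely, if $\theta,\theta'\to\theta_0\in\Theta$ and $\beta=\theta'-\theta$, then
\begin{equation}
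\label{eq:local}
\begin{aligned}
D(P_\theta\|P_{\theta'})&=\tfrac12\beta^\top\cl I(\theta_0)\beta+o(\|\beta\|^2),\\
H^2:=\int\big(\sqrt{{\rm d}P_\theta}-\sqrt{{\rm d}P_{\theta'}}\big)^2&=\tfrac14\beta^\top\cl I(\theta_0)\beta+o(\|\beta\|^2).
\end{aligned}
\end{equation}
The moments $\bb E_\theta\,y^2=\rho+v$ and $\bb E_\theta\,g^2y^2=3\rho+v$ show that $P_\theta$ determines $\theta$. They also show that $\cl I(\theta)$ is invertible, because both moments would have zero derivative along a null vector of $\cl I(\theta)$.

At $\theta=(0,1)$ the two scores are $\frac12g^2(y^2-1)$ and $\frac12(y^2-1)$. Thus $\cl I=\frac12\left(\begin{smallmatrix}3&1\\1&1\end{smallmatrix}\right)$ and $V(0,1)=1$. For $\theta_0=(\rho_0,v_0)\in\Theta$, put
\[
f_{\theta_0}(g,y):=\omega(g^2)\,(y^2-\rho_0g^2-v_0).
\]
By~\eqref{eq:omega}, we have $\bb E_\theta f_{\theta_0}=\rho-\rho_0$ for every $\theta$, and the variance of $f_{\theta_0}$ under $P_{\theta_0}$ is $2\cdot\frac{25}{36}v_0^2+4\cdot\frac{205}{144}\rho_0v_0$. When $|\theta_0|=1$, the Cram\'er--Rao inequality and~\eqref{eq:K} give $V(\theta_0)\leq K_\omega$. Hence $1\leq V_\star\leq K_\omega<1.883$.

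\smallskip\noindent\emph{Upper bound on $J$.} Fix $\theta_0$ with $\rho_0,v_0>0$ and $|\theta_0|=1$. Let $\beta=\delta\,\cl I(\theta_0)^{-1}(1,0)^\top/V(\theta_0)$, whose first coordinate is $\delta$. For small $\delta$, the pair $(\theta_0-\beta,\theta_0+\beta)$ satisfies the constraint in~\eqref{eq:J}. Lemma~\ref{lem:chernoff} with $Q=P_{\theta_0}$ and~\eqref{eq:local} give $J(\delta)\leq\delta^2/(2V(\theta_0))+o(\delta^2)$. Optimising over $\theta_0$ and using the continuity of $V$, we get $\limsup_{\delta\to0}J(\delta)/\delta^2\leq1/(2V_\star)$.

\smallskip\noindent\emph{Lower bound on $J$.} Take any sequence $\delta\to0$ and pairs $(\theta,\theta')$ as in~\eqref{eq:J} with $\Ch(\theta,\theta')\leq J(\delta)+\delta^3$. The function $\Ch$ is invariant under a common rescaling of its arguments. We may therefore assume $|\theta|+|\theta'|=2$, so that $\rho'-\rho\geq2\delta$. With $Z_\lambda$ as in Lemma~\ref{lem:chernoff},
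\[
\Ch(\theta,\theta')\geq-\bb E\log Z_{1/2}\geq1-\bb EZ_{1/2}=H^2/2 .
\]
In particular $H=O(\delta)$. Along a subsequence, both parameters converge in $[0,\infty)^2$. The map $\theta\mapsto P_\theta$ is weakly continuous and injective there, and $H\to0$. So the two limits coincide; call them $\theta_0$, with $|\theta_0|=1$.

By the Cauchy--Schwarz inequality,
\[
2\delta\leq\bb E_{\theta'}f_\theta-\bb E_\theta f_\theta\leq H\,\big(2\,\bb E_\theta f_\theta^2+2\,\bb E_{\theta'}f_\theta^2\big)^{1/2}.
\]
If $v_0=0$, both second moments tend to zero, which contradicts $H=O(\delta)$. Hence $\theta_0\in\Theta$. Every vector $\beta$ satisfies $\beta^\top\cl I(\theta_0)\beta\geq\beta_1^2/V(\theta_0)$, so~\eqref{eq:local} gives
\[
\Ch(\theta,\theta')\geq\frac{H^2}2\geq(1-o(1))\,\frac{(2\delta)^2}{8V(\theta_0)}\geq(1-o(1))\,\frac{\delta^2}{2V_\star}.
\]
Therefore $J(\delta)/\delta^2\to1/(2V_\star)$, that is, $\delta^2\alpha_\star(\delta)\to V_\star$. \qed

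\subsection{Proof of Prop.~\ref{prop:calib}}

Let $\bs\Pi$ be the orthogonal projector onto the orthogonal complement of the probes. Its rank is at least $n/2$, and $\bs\Pi\bs u=\bs0$. The answers determine $\bs\Pi$ and $\bs A(\bs I_n-\bs\Pi)$. Given the answers, $\bs A\bs\Pi$ is distributed as $\bs G\bs\Pi$ for an independent standard Gaussian matrix $\bs G$. This follows by orthonormalising the probes and using rotational invariance one probe at a time, as is usual in query lower bounds~\cite{SER}.

\smallskip\noindent\emph{A reflection.} Put $\bs e=\bs A\bs u/\|\bs A\bs u\|$ and
\[
\bs A':=\bs A(\bs I_n-\bs\Pi)+(\bs I_M-2\bs e\bs e^\top)\bs A\bs\Pi .
\]
The matrix $\bs A'$ produces the same probes and answers as $\bs A$, and it has the same law. Hence, with probability at least $1/2$, the estimator has distortion at most $\delta$ for both matrices.

Let $k'=\lceil k/2\rceil$ and $\bs\xi=\bs\Pi\bs A^\top\bs e$. Let $W$ be the maximum of $\scp{\bs\xi}{\bs z}$ over unit $\bs z\in\Sigma_{k'}$, and let $\bs z$ attain it. Set $\bs z_\perp=\bs z-\scp{\bs u}{\bs z}\bs u$, $\tau=W/\|\bs A\bs u\|$ and
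\[
\bs x=\bs u+\bs z_\perp,\qquad\bs x'=(1+2\tau)\bs u+\bs z_\perp .
\]
Both signals belong to $\Sigma_k$, and $\bs A'\bs x'=\bs A\bs x+2\tau\bs A\bs u-2W\bs e=\bs A\bs x$. The estimator thus returns the same value for $(\bs A,\bs x)$ and for $(\bs A',\bs x')$. If it is accurate for both, then $\|\bs z_\perp\|\leq1$ gives $(1+2\tau)^2-1\leq\delta\big(3+(1+2\tau)^2\big)$. Since $(1+2\tau)^2-1\geq4\tau$, this forces $\tau\leq\delta/(1-\delta)$. Therefore
\begin{equation}
\label{eq:reflect}
\bb P\big[\,\|\bs A\bs u\|^2\geq(1-\delta)^2\delta^{-2}W^2\,\big]\geq1/2 .
\end{equation}

\smallskip\noindent\emph{The size of $W$.} Given the answers, $\bs\xi\sim\cl N(\bs0,\bs\Pi)$. If we further condition on $l<n/4$ coordinates of $\bs\xi$, the conditional covariance is a projector of rank at least $n/2-l$. One of its diagonal entries is then at least $1/4$. We can therefore select, as a function of $\bs\Pi$, a sequence of $n'=\lceil n/4\rceil$ coordinates, each of which has conditional variance at least $1/4$ given the previous ones. The absolute value of a Gaussian variable of given variance is stochastically smallest when its mean is zero. So the absolute values of the selected coordinates can be coupled to dominate $|g_1|/2,\dots,|g_{n'}|/2$, with $g_l$ independent standard Gaussians.

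Put $k''=\min(k',n')\geq k/4$, and form $k''$ disjoint groups of these variables, each of size $b=\lfloor n'/k''\rfloor\geq\max(1,\frac n{8k})$. If $c$ is small enough, the largest $g_l^2$ in a group is at least $c\log(eb)$ with probability at least $15/16$. By Markov's inequality, this holds in at least half of the groups with probability at least $7/8$. On that event, $W^2\geq c'k\log(en/k)$ for an absolute constant $c'>0$.

Finally, $\|\bs A\bs u\|^2\leq8M$ with probability at least $7/8$. These two events and the event in~\eqref{eq:reflect} have a common point, and so $16m\geq c'(1-\delta)^2\delta^{-2}k\log(en/k)$. \qed

\end{document}
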